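# High dimensional Bernstein-von Mises: selected linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Gaussian location model with an isotropic Gaussian prior, we study the credible interval for a linear functional chosen as the apparent best from a menu of unit vectors. Coverage is evaluated at a fixed parameter, for most parameters under the prior, and without conditioning on the choice.

(i) The mean squared frequentist bias of the posterior mean, integrated over all sample sizes, is the same for every menu and every dimension.

(ii) If the signal-to-noise ratio $s$ is bounded away from zero, the Bernstein-von Mises property holds if and only if doubling the sample size has a vanishing effect on a measure of how replicable the choice is. For the largest of $p\ge2$ means, it fails exactly when $s\asymp\log p$ along a subsequence.

(iii) For any data-dependent credible set whose standardized form is the same at all sample sizes, the mean squared coverage error has a dimension-free bound on its integral against $d\log(1+s)$.

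*Keywords and phrases:* high dimensional inference, linear functional, winner's curse, posterior distribution, frequentist coverage, superconcentration.

A Bernstein-von Mises theorem allows a credible interval to be read as a confidence interval. Johnstone [12] compares three versions of it in high dimensional Gaussian models: for the whole posterior, for squared error loss, and for a linear functional. In each, agreement comes about because shrinkage toward the prior mean dies away. The linear functional there is named in advance. In practice it is often chosen after looking at the data. Such a choice leaves the posterior unchanged, but it alters the sampling distribution. We ask when the theorem survives.

The simplest case shows what to expect. Let $\bar y_k\sim N(\theta_k,\sigma^2)$, $k=1,\dots,p$, be independent, and give the $\theta_k$ independent $N(0,\tau^2)$ priors. With $s=\tau^2/\sigma^2$ and $w=s/(1+s)$, the credible interval for $\theta_k$ is
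$$w\bar y_k\pm z_{\alpha/2}\,\sigma\sqrt w .$$
For a fixed $k$, posterior and sampling distributions agree only if $s\to\infty$.

Now let $k$ be the index of the largest observation, and let $p\to\infty$. We shall find that the two distributions agree, for most $\theta$, already at $s=1$, when half of each observation is shrunk away. Agreement is *lost* when the sample grows until $s\asymp\log p$, and it returns when $s\gg\log p$.

Behind this lies a conservation law. Every menu incurs the same total amount of squared bias as the sample size runs from $0$ to $\infty$. The menu determines only the sample sizes at which the bias is incurred.

## 1. Growing Gaussian location model with a menu

We use the model of [12]:
$$(\mathbf D)\quad \bar Y|\theta\sim N_p(\theta,\sigma^2I),\quad \sigma^2=\sigma_0^2/n;\qquad\qquad(\mathbf P)\quad\theta\sim N_p(0,\tau^2I).$$
For a given prior, $s=\tau^2/\sigma^2$ is proportional to $n$, and we let both range over $(0,\infty)$. The posterior is $N_p(\hat\theta_B,\sigma^2wI)$, where $\hat\theta_B=w\bar Y$.

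A *menu* is a nonempty compact set $\mathcal A$ of unit vectors in $\mathbb R^p$. The function
$$F(x)=\max_{a\in\mathcal A}\langle a,x\rangle$$
is convex and 1-Lipschitz. For almost every $x$ the maximizer is unique and equals $\nabla F(x)$. The selected functional is $\langle\hat a,\theta\rangle$, with $\hat a=\nabla F(\bar Y)$. Maximizing the posterior mean would give the same $\hat a$. Put
$$Z=\frac{\langle\hat a,\theta-\hat\theta_B\rangle}{\sigma\sqrt w},\qquad \Delta(\theta)=\sup_z\big|P(Z\le z\,|\,\theta)-\Phi(z)\big| .$$
The posterior law $\mathcal L(Z|\bar Y)$ is exactly $N(0,1)$. Thus $\Delta(\theta)$ is the largest frequentist coverage error of a one-sided credible bound.

For a sequence of problems $(p_n,\mathcal A_n,s_n)$, we say that the *Bernstein-von Mises property* holds if $\Delta(\theta)\to0$ in probability under $(\mathbf P)$. As in [9, 12], the prior serves the frequentist only to give a meaning to "most $\theta$". Unconditional expectations refer to the joint law of $(\theta,\bar Y)$.

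It is convenient to standardize. Write $\theta=\tau\zeta$ and $\bar Y=\theta+\sigma\epsilon$, and set
$$\eta=\frac{\bar Y}{\sqrt{\sigma^2+\tau^2}}=\sqrt w\,\zeta+\sqrt{1-w}\,\epsilon,\qquad \xi=\frac{\theta-\hat\theta_B}{\sigma\sqrt w}=\sqrt{1-w}\,\zeta-\sqrt w\,\epsilon .$$
Then $\eta$ and $\xi$ are independent standard Gaussian vectors, and
$$\zeta=\sqrt w\,\eta+\sqrt{1-w}\,\xi,\qquad \hat a=\nabla F(\eta),\qquad Z=\langle\hat a,\xi\rangle. \tag{1}$$
The Bayesian conditions on $\eta$, and the frequentist on $\zeta$.

Let $L_t=\exp(tZ-t^2/2)$. Fix $\eta$ and integrate by parts in $\xi$ along the direction $\hat a$. This gives
$$E[h(\zeta)(Z-t)L_t]=\sqrt{1-w}\;E[\langle\nabla h(\zeta),\hat a\rangle L_t] \tag{2}$$
for every $C^1$ function $h$ which, with its gradient, grows at most exponentially.

**Remarks.** 1. For a menu with one element $a$, we have $Z|\theta\sim N(\sqrt{1-w}\,\langle a,\zeta\rangle,\,w)$. The property then holds if and only if $w\to1$.

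2. The restriction to most $\theta$ is needed. For the largest of $p$ means, at $\theta=0$, we have $Z=-\sqrt w\max_k\epsilon_k$.

3. After whitening, the model covers linear regression with known variance and a $g$-prior, where $s=g$ and $\hat a$ is the contrast with the largest $z$-statistic in a given family.

We consider in turn

(1) the frequentist mean of $Z$,

(2) its full distribution, with examples, and

(3) arbitrary selection rules and credible sets.

## 2. Conservation of squared bias

Let
$$b(\zeta)=E[Z|\zeta],\qquad B(s)=E\,b(\zeta)^2,\qquad m(\zeta)=E[\hat a|\zeta].$$
The frequentist bias of the selected estimate is $\beta_n(\theta)=E[\langle\hat a,\hat\theta_B-\theta\rangle|\theta]=-\sigma\sqrt w\,b$.

Let $\hat a'$ be the selection made in an independent repetition of the experiment with the same $\theta$. Define the *replicability* and its weighted version by
$$q(s)=E\langle\hat a,\hat a'\rangle=E\|m\|^2,\qquad Q(s)=w\,q(s).$$
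For the largest of $p$ means, $q$ is the probability that the two experiments name the same winner.

**Theorem 1 (Conservation).** *For every $p$ and every menu,*
$$B(s)=(1+s)\,Q'(s),\qquad Q(0+)=0,\qquad Q(\infty)=1. \tag{3}$$
*Hence, for any fixed $\tau>0$,*
$$\int_0^\infty B(s)\,\frac{ds}{1+s}=1,\qquad\qquad\int_0^\infty E\,\beta_n(\theta)^2\,dn=\sigma_0^2 .$$
*The part $Q(s)$ of the first integral that comes from $(0,s]$ is at most $w$, its value for a fixed functional.*

*Proof.* Let $F=\sum_{j\ge0}F_j$ be the expansion of $F$ by Hermite degree. We use two standard facts [11]. First, if $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $f$ has pure degree $j$, then $E[f(X')|X]=\rho^jf(X)$ (Mehler's formula). Second, if $f,g$ have pure degree $j$, their partial derivatives have pure degree $j-1$, and $E\langle\nabla f,\nabla g\rangle=jEfg$.

Since $\|\nabla F\|=1$ almost everywhere, $\sum_jjEF_j^2=1$. We may therefore define a random integer $J\ge1$ by
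$$P(J=j)=j\,EF_j^2 .$$
Its law depends on the menu but not on $s$. Mehler's formula gives
$$m(\zeta)=\sum_{j\ge1}w^{(j-1)/2}\nabla F_j(\zeta),\qquad q=Ew^{J-1},\qquad Q=Ew^J. \tag{4}$$

Apply (2) with $t=0$ and $h$ of pure degree $j$:
$$E[hb]=\sqrt{1-w}\,E\langle\nabla h,m\rangle=\sqrt{1-w}\;w^{(j-1)/2}\,j\,E[hF_j].$$
Thus $b=\sqrt{1-w}\sum_jjw^{(j-1)/2}F_j$, and
$$B(s)=(1-w)\,E[Jw^{J-1}]. \tag{5}$$
Since $dw/ds=(1-w)^2$ and $1-w=1/(1+s)$, formulas (4) and (5) give (3).

For the second integral, use $E\beta_n^2=\tau^2B/(1+s)$ and $dn=\sigma_0^2\,ds/\tau^2$. Finally, $Ew^J\le w$, and $J=1$ when $F$ is linear. □

So selection cannot change the total squared bias. It can only postpone it. The next result bounds the range of $s$ in which the bias is incurred. Write
$$\omega=EF(\eta),\qquad v=\operatorname{Var}F(\eta),\qquad H=E[\hat a\epsilon^T|\zeta].$$
For a unit vector $u$ we have $\|Hu\|\le E|\langle\epsilon,u\rangle|\le1$, so $\kappa=1$ is always allowed below.

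**Proposition 2.** *Suppose that $\|H\|_{op}\le\kappa$ for all $\zeta$ and $s$. Then*
$$B(s)\le\min\Big\{(1+s)v,\ \frac{1+\kappa\omega}{\sqrt{1+s}}\Big\},\qquad 1-Q(s)\le\frac{2(1+\kappa\omega)}{\sqrt{1+s}}, \tag{6}$$
*and, for $u>1$,*
$$P(J\le u)\le uv,\qquad P(J\ge u)\le4(1+\kappa\omega)/\sqrt u. \tag{7}$$

*Proof.* We have $v=E[1/J]$, which gives the first part of (7). By the inequality of arithmetic and geometric means, $j(1-w)w^{(j-1)/2}\le1-w^j\le1$. Squaring and inserting this in (5) gives $B\le(1+s)v$.

Differentiating the Gaussian kernel shows that $\nabla m=\sqrt s\,H$. Also $\sqrt w\,m$ is the gradient of the convex function $\zeta\mapsto E[F(\eta)|\zeta]$. Hence $H$ is symmetric and nonnegative definite.

By (4), the Hilbert-Schmidt norm of $\nabla m$ satisfies $E\|\nabla m\|_{HS}^2=E[(J-1)w^{J-1}]$. Therefore
$$B=(1-w)q+wE\|H\|_{HS}^2\le(1-w)+\kappa\,E\operatorname{tr}H .$$
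Since $\epsilon=\sqrt{1-w}\,\eta-\sqrt w\,\xi$,
$$\langle\hat a,\epsilon\rangle=F(\eta)/\sqrt{1+s}-\sqrt w\,Z. \tag{8}$$
So $E\operatorname{tr}H=\omega/\sqrt{1+s}$, which proves the second bound on $B$. Integrating that bound by means of (3) gives the bound on $1-Q$.

With $u=1+s$ we have $w^u\le e^{-1}$. Hence $1-Q(s)\ge(1-e^{-1})P(J\ge u)$, and this completes (7). □

## 3. Behavior of the full distribution

A small bias says nothing, in general, about the variance or shape of $\mathcal L(Z|\theta)$. For selection from a menu, it turns out to determine both.

**Theorem 3 (Criterion).** *Let the dimensions $p_n$ and menus $\mathcal A_n$ be arbitrary, and suppose that $s_n\ge s_0>0$. The following are equivalent.*

*(a) The Bernstein-von Mises property holds.*

*(b) $B_n(s_n)\to0$.*

*(c) $Q_n(2s_n)-Q_n(s_n)\to0$.*

*(d) $P(s_n/K\le J_n\le Ks_n)\to0$ for every $K>1$.*

The proof rests on two lemmas. Let $\lambda(\zeta)$ be the largest eigenvalue of $\operatorname{Cov}(\hat a|\zeta)$, the sampling covariance of the selected direction. The first lemma controls the moment generating function $\Psi_t(\zeta)=E[L_t|\zeta]$ in terms of $B$ and $\lambda$.

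**Lemma 4.** *For every real $t$,*
$$E(\Psi_t-1)^2\le|t|e^{3t^2}\Big\{\sqrt B+2(1+|t|)\sqrt{E\lambda}\Big\}.$$

*Proof.* Given $\zeta=z$, the vector $\eta$ is $N_p(\sqrt w\,z,(1-w)I)$, and $Z=\langle\nabla F(\eta),z-\sqrt w\,\eta\rangle/\sqrt{1-w}$. Differentiating the resulting integral in $z$ gives
$$\sqrt{1-w}\,\nabla\Psi_t=E[(t\hat a+\sqrt w\,\epsilon)L_t\,|\,\zeta].$$
Since $|Z|\le\|\zeta\|+\|\epsilon\|$, the functions $\Psi_t$, $\nabla\Psi_t$ and $\partial_t\Psi_t$ grow at most exponentially, locally uniformly in $t$. This justifies the differentiations, and the uses of (2) below.

Put $\Lambda_t^2=E[L_t^2|\zeta]$. Applying the Cauchy-Schwarz inequality in each fixed direction, we get
$$\sqrt{1-w}\,\|\nabla\Psi_t\|\le(1+|t|)\Lambda_t. \tag{9}$$
Unconditionally $Z\sim N(0,1)$. So $E\Psi_t=1$, and both $E\Psi_t^4$ and $E\Lambda_t^4$ are at most $EL_t^4=e^{6t^2}$.

By (2),
$$\frac d{dt}E\Psi_t^2=2E[\Psi_t(Z-t)L_t]=2\sqrt{1-w}\,E[\langle\nabla\Psi_t,\hat a\rangle L_t].$$
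Split $\hat a$ as $m+(\hat a-m)$. The contribution of $m$ is
$$\sqrt{1-w}\,E\langle\nabla(\Psi_t^2),m\rangle=E[\Psi_t^2\,b],$$
by (2) with $h=\Psi_t^2$ and with the parameter of $L$ set to zero. Its absolute value is at most $e^{3t^2}\sqrt B$.

For the contribution of $\hat a-m$, condition on $\zeta$ and use (9). Its absolute value is at most
$$2(1+|t|)\,E[\sqrt\lambda\,\Lambda_t^2]\le2(1+|t|)e^{3t^2}\sqrt{E\lambda}.$$
Since $\Psi_0=1$, integration from $0$ to $t$ proves the lemma. □

The second lemma is where convexity enters.

**Lemma 5.** *With $y=J/(1+s)$, we have $E\lambda\le9\,\{E\min(y,1/y)\}^{1/2}$.*

*Proof.* Fix $\zeta$. The function
$$f(x)=F(\sqrt w\,\zeta+\sqrt{1-w}\,x)/\sqrt{1-w}$$
is convex, and $\nabla f(\epsilon)=\hat a$. Remove its affine part by putting $g(x)=f(x)-E[f(\epsilon)|\zeta]-\langle m,x\rangle$. Then $g$ is convex and $\nabla g(\epsilon)=\hat a-m$. Since $E[f(\epsilon)\epsilon|\zeta]=m$,
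$$V(\zeta):=E[g(\epsilon)^2|\zeta]=\operatorname{Var}(f(\epsilon)|\zeta)-\|m\|^2 .$$

For a unit vector $u$, convexity gives $\pm\langle\nabla g(\epsilon),u\rangle\le g(\epsilon\pm u)-g(\epsilon)$. A change of measure and the Cauchy-Schwarz inequality give $E[\,|g(\epsilon\pm u)|\mid\zeta]\le\sqrt{eV}$. Hence
$$E[\,|\langle\hat a-m,u\rangle|\mid\zeta]\le(1+2\sqrt e)\sqrt V .$$
Because $|\langle\hat a-m,u\rangle|\le2$, it follows that $\lambda\le9\sqrt V$.

By Mehler's formula, $E\operatorname{Var}(F(\eta)|\zeta)=\sum_j(1-w^j)EF_j^2$. Together with (4), this gives
$$EV=E\Big[\frac{1-w^J}{J(1-w)}-w^{J-1}\Big].$$
The fraction is at most $\min(1,1/y)$, and $1-w^{J-1}\le y$. So $EV\le E\min(y,1/y)$, and Jensen's inequality finishes the proof. □

*Proof of Theorem 3.* We drop the index $n$. Put $x=J/s$ and $c=s_0\log(1+1/s_0)$. For $u\ge s_0$ we have $c\le u\log(1+1/u)\le1$, and (5) reads
$$B(u)=E\big[(J/u)(1+1/u)^{-J}\big].$$
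Thus, for $s\le u\le2s$,
$$\tfrac12E[xe^{-x}]\le B(u)\le E[xe^{-cx/2}].$$
The two functions of $x$ are positive and continuous on $(0,\infty)$, and vanish at both ends. Hence each bound tends to zero if and only if (d) holds. Also $Q(2s)-Q(s)=\int_s^{2s}B(u)\,du/(1+u)$, and the mass $\int_s^{2s}du/(1+u)$ is bounded above and away from zero. So (b), (c) and (d) are equivalent.

Suppose they hold. Since $y=wx$ and $w$ is bounded away from zero, Lemma 5 gives $E\lambda\to0$. Lemma 4 then gives $\Psi_t\to1$ in probability for each $t$.

Realize all the vectors $\zeta$ on one probability space. Every subsequence has a further subsequence along which, almost surely, $E[e^{tZ}|\zeta]\to e^{t^2/2}$ for all rational $t$. By convexity in $t$, the convergence extends to all real $t$. The continuity theorem for moment generating functions gives $\mathcal L(Z|\zeta)\Rightarrow N(0,1)$, and so $\Delta\to0$ along that subsequence. This proves (a).

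Conversely, let $Z_K$ be $Z$ clipped to $[-K,K]$. Then $|E[Z_K|\zeta]|\le2K\Delta$, whence
$$\sqrt B\le2K(E\Delta^2)^{1/2}+\{E(|Z|-K)_+^2\}^{1/2}.$$
Under (a) the first term tends to zero. The second depends only on $K$, and vanishes as $K\to\infty$. This proves (b). □

**Remarks.** 1. If $s_n$ is also bounded above, (d) says that $J_n\to\infty$ in probability, or equivalently that $v_n=E[1/J_n]\to0$. At a fixed amount of shrinkage, therefore, the Bernstein-von Mises property is equivalent to *superconcentration* of the maximum in the sense of [4].

2. The lower bound on $s$ cannot be dropped. For $p=1$ and $\mathcal A=\{\pm1\}$ we have $q=(2/\pi)\arcsin w$, so $B\to0$ as $s\to0$. But $|Z|=|\xi|$ is then asymptotically determined by $\zeta$.

3. For rules that do not come from a menu, (b) does not imply (a). Take $\hat a=\operatorname{sign}(\bar y_2\cdots\bar y_p)\,e_1$, with $s$ fixed. Then $B=(1-w)\{(2/\pi)\arcsin w\}^{p-1}\to0$, while $\mathcal L(|Z|\,|\,\theta)$ is the same as for the fixed functional $\theta_1$.

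## 4. Examples

### *The largest means*

Let $\mathcal A$ consist of the vectors $k^{-1/2}1_S$ with $|S|=k$. The target is then, up to scale, the average of the $\theta_i$ that belong to the $k$ largest observations.

**Corollary 6.** *Let $1\le k_n\le p_n$ and $s_n\ge s_0>0$, and put $\ell_n=\log(ep_n/k_n)$. The Bernstein-von Mises property holds if and only if $|\log(s_n/\ell_n)|\to\infty$.*

*Proof.* Talagrand's inequality [17], in its Gaussian form [5], states that for Lipschitz $f$,
$$\operatorname{Var}f\le C\sum_i\frac{\|\partial_if\|_2^2}{1+\log(\|\partial_if\|_2/\|\partial_if\|_1)},$$
where $C$ is absolute and the norms are taken under the standard Gaussian measure. Here $\|\partial_iF\|_2^2=1/p$ and $\|\partial_iF\|_1=\sqrt k/p$. So $v\le2C/\ell$. The usual maximal inequality gives $\omega\le\{2\log\binom pk\}^{1/2}\le\sqrt{2k\ell}$.

For $j\ne i$, the coordinate $\hat a_i$ is nonincreasing in $\epsilon_j$, so $H_{ij}\le0$. Since $\sum_i\hat a_i$ is constant, the columns of $H$ sum to zero. Also $H_{ii}\le k^{-1/2}E(\epsilon_i)_+\le\frac12k^{-1/2}$. By Gershgorin's theorem we may take $\kappa=k^{-1/2}$, so that $\kappa\omega\le\sqrt{2\ell}$.

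Now (7) shows that $\log(J/\ell)$ is tight, uniformly in $k$ and $p$. Hence condition (d) of Theorem 3 holds exactly when $|\log(s/\ell)|\to\infty$. □

The case $k=p$ is a fixed functional, and returns the condition $w\to1$. The case $k=1$ is the one described at the outset.

**Remark.** The uncorrected interval $\langle\hat a,\bar Y\rangle\pm z_{\alpha/2}\sigma$ behaves quite differently. By (8) and $v\le1$, its coverage tends to zero in probability whenever $\omega^2/(1+s)\to\infty$. For $k=1$, this includes the whole range $s_0\le s\ll\log p$, in which the credible interval is asymptotically exact.

### *Pinsker's prior*

In the wavelet example of [12, §2], with smoothness $\gamma$, level $j$ has $p=2^j$ coefficients and $s=(\mu_n2^{-j\gamma}-1)_+$, where $\mu_n\to\infty$. Let $j_*$ be the last level with $s>0$. For $1\le j<j_*$ we have $s\asymp2^{\gamma(j_*-j)}$. By Corollary 6, the property holds for the largest coefficient at such a level $j=j(n)$ if and only if
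$$|\,j_*-j-\gamma^{-1}\log_2j_*|\to\infty .$$
In particular it holds at level $j_*-1$, where it fails for each coefficient named in advance. The failure has moved about $\gamma^{-1}\log_2j_*$ levels toward the coarse scales.

### *The leading eigenvector*

Let $\theta$ be a symmetric $d\times d$ matrix, with the trace inner product, and let $\mathcal A=\{uu^T:\|u\|=1\}$. The target is $\hat u^T\theta\hat u$, where $\hat u$ is the leading eigenvector of $\bar Y$. Here $F(\eta)$ is the largest eigenvalue of a Gaussian orthogonal ensemble matrix, and $v\le Cd^{-1/3}$ by [14]. By (6) and Theorem 3, the property holds whenever $s_0\le s=o(d^{1/3})$.

### *A menu with no bad sample size*

Theorem 1 fixes the total squared bias, but allows it to be spread thinly.

**Proposition 7.** *Every menu with $N$ elements has*
$$\sup_sB(s)\ge\frac1{4\log(4+4\sqrt{2\log N})}.$$
*There are menus with $N\to\infty$ and $\sup_sB(s)\le C/\log\log N$. For these, the Bernstein-von Mises property holds along every sequence $s_n\ge s_0>0$.*

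*Proof.* Choose $S$ with $\sqrt{1+S}=4(1+\omega)$. By (6), with $\kappa=1$, we have $Q(S)\ge\frac12$. By (3), $Q(S)\le\log(1+S)\sup_sB(s)$. Since $\omega\le\sqrt{2\log N}$, the lower bound follows.

For the construction, take $r$ disjoint blocks of coordinates, the $l$th of size $2^{2^l}$. Let $\mathcal A$ consist of the vectors $r^{-1/2}\sum_le_{i_l}$, with one index $i_l$ from each block. Then $\log\log N\asymp r$.

The function $F$ is $r^{-1/2}$ times the sum of the block maxima. So the law of $J$, and hence $B$, is the average of those for the blocks. By (6) and the estimates in the proof of Corollary 6,
$$B(s)\le\frac{C}r\sum_{l=1}^r\min\Big\{\frac{1+s}{2^l},\Big(\frac{2^l}{1+s}\Big)^{1/2}\Big\}\le\frac{C'}r .$$
Theorem 3 gives the last assertion. □

## 5. Arbitrary rules and credible sets

An upper bound of the same form as Theorem 1 holds without convexity or linearity. What matters is that the procedure, written in terms of $(\eta,\xi)$, does not change with the sample size.

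Consider credible sets
$$\mathcal C=\hat\theta_B+\sigma\sqrt w\,A(\eta), \tag{10}$$
where each $A(x)\subset\mathbb R^p$ has standard Gaussian measure $1-\alpha$. We assume that $\{(x,z):z\in A(x)\}$ is measurable and is the same for all $s$. Examples are a ball or box for the $k$ top ranked coordinates, and a ball for the projection of a matrix on its estimated leading eigenspace.

**Theorem 8.** *Let $G=G(\eta,\xi)$ be square integrable, with $E[G|\eta]=0$, and let the function $G$ not depend on $s$. Then, in every dimension,*
$$\int_0^\infty E\big[E(G|\theta)^2\big]\frac{ds}{1+s}\le4\,EG^2. \tag{11}$$
*In particular, the sets (10) satisfy*
$$\int_0^\infty E\big[P(\theta\in\mathcal C\,|\,\theta)-(1-\alpha)\big]^2\frac{ds}{1+s}\le4\alpha(1-\alpha). \tag{12}$$
*If $\hat a=a(\bar Y)$ is any measurable unit vector, with $a(\cdot)$ free of $s$ and $a(cy)=a(y)$ for $c>0$, then*
$$\int_0^\infty E\,\Delta(\theta)^3\,\frac{ds}{1+s}\le2. \tag{13}$$

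*Proof.* Put $w=\cos^2\phi$, with $0<\phi<\pi/2$. The measure $ds/(1+s)$ becomes $d\nu=2\cot\phi\,d\phi$. By (1), a single pair $(\eta,\xi)$ serves for all $s$, with $\zeta_\phi=\eta\cos\phi+\xi\sin\phi$.

Let $h$ run over the nonconstant members of the orthonormal Hermite basis on $\mathbb R^p$. If $h$ has degree $d$, set
$$u_{h,\phi}=h(\zeta_\phi)-E[h(\zeta_\phi)|\eta]=h(\zeta_\phi)-h(\eta)\cos^d\phi .$$
Since $E[G|\eta]=0$, Parseval's identity gives
$$E[E(G|\zeta_\phi)^2]=\sum_hc_h(\phi)^2,\qquad c_h(\phi)=E[Gu_{h,\phi}].$$
By Mehler's formula, the spaces $\mathcal E_h=\operatorname{span}\{u_{h,\phi}:0<\phi<\pi/2\}$ are mutually orthogonal, and
$$K(\phi,\psi):=E[u_{h,\phi}u_{h,\psi}]=\cos^d(\phi-\psi)-\cos^d\phi\,\cos^d\psi\ \ge0 .$$
Let $G_h$ be the projection of $G$ on $\mathcal E_h$. It is enough to show that $\int c_h^2\,d\nu\le4EG_h^2$.

We use two elementary bounds:
$$I_d=\int_0^{\pi/2}\cos^d\psi\,d\psi\le\sqrt{\frac\pi{2d}},\qquad 1-\cos^d\phi\le\min\big(1,\tfrac d2\tan^2\phi\big)\le\sqrt{\tfrac d2}\,\tan\phi .$$
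The first follows from $\cos\psi\le e^{-\psi^2/2}$, and the second from $\cos^d\phi=(1+\tan^2\phi)^{-d/2}$. Since $\int_0^{\pi/2}\cos^d(\phi-\psi)\,d\psi\le\phi+I_d$, they yield
$$\int K(\phi,\psi)\tan\psi\,d\nu(\psi)\le2\phi+2(1-\cos^d\phi)I_d\le(2+\sqrt\pi)\tan\phi\le4\tan\phi .$$
By Schur's test, the kernel $K$ has norm at most $4$ on $L_2(\nu)$.

Restrict the integrals to $\phi\ge\delta>0$, so that they are finite. Then
$$\int c_h^2\,d\nu=E\Big[G_h\int c_h(\phi)\,u_{h,\phi}\,d\nu\Big]\le(EG_h^2)^{1/2}\Big(4\int c_h^2\,d\nu\Big)^{1/2}.$$
Letting $\delta\to0$ and summing over $h$ proves (11).

For (12), take $G=1\{\xi\in A(\eta)\}-(1-\alpha)$.

For (13), note that $Z=\langle a(\eta),\xi\rangle$. Let $R(u)=P(\Phi(Z)\le u\,|\,\theta)$. Because $R$ is monotone, $\int_0^1(R(u)-u)^2\,du\ge\Delta^3/3$. Apply (11) to $G=1\{\Phi(Z)\le u\}-u$ and integrate over $u$. The resulting bound is $3\cdot4\int_0^1u(1-u)\,du=2$. □

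**Remarks.** 1. The quantity $1+s$ is the ratio of posterior to prior precision. By (12), the values of $\log(1+s)$ at which the root mean square coverage error exceeds $\varepsilon$ form a set of length at most $4\alpha(1-\alpha)/\varepsilon^2$. This bound does not grow with $p$, or with the complexity of the search.

2. A rule that is retuned to each noise level can escape the bound. For $p=1$ and $\hat a=\operatorname{sign}\sin(\bar Y/\sigma)$, the mean $b$ is asymptotically a nonzero periodic function of $\theta/\sigma$. So $B(s)$ has a positive limit as $s\to\infty$.

## 6. Related work

The evaluation of credible sets at a fixed parameter drawn from a Gaussian prior goes back to Cox [6] and Freedman [9]. Johnstone [12] is the source of our model and of our question. Knapik, van der Vaart and van Zanten [13] analyze coverage for fixed linear functionals in Gaussian inverse problems.

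Dawid [7] discusses the contrast between the Bayesian's indifference to selection and the frequentist's need to correct for it. Efron [8] uses empirical Bayes shrinkage to remove selection bias. Yekutieli [18] distinguishes the case in which the parameter is redrawn with the data from the case in which it stays fixed. When it is redrawn, credible intervals for selected means have exact coverage, which is the identity $E\,P(Z\le z|\theta)=\Phi(z)$. Qiu and Hwang [15] construct empirical Bayes intervals with coverage in this averaged sense. Our results concern the distribution of the coverage about that average. We know of no earlier criterion for its concentration, and no earlier version of Theorems 1 and 8.

Intervals for winners that are valid at every $\theta$ are constructed by Andrews, Kitagawa and McCloskey [1] and by Zrnic and Fithian [19]. For coverage conditional on the identity of the winner, see Hoff and Tokdar [10] and Bakshi et al. [2]. These are stronger guarantees than ours, obtained for different intervals. We make no claim of either kind, and we do not treat non-Gaussian priors or selection among coordinates with unequal prior variances.

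Several tools are borrowed. Reading squared Fourier or Hermite coefficients as the law of a random degree is standard in the theory of noise sensitivity [3]. Chatterjee [4] expresses the variance of a Gaussian maximum through the overlap of perturbed maximizers, which in our notation is $v=E[1/J]$, and proves that superconcentration is equivalent to chaos of the maximizer. Once the bias is identified as in (5), the integral in Theorem 1 is a square function identity of Littlewood-Paley type [16]. Lemma 5 uses the familiar device of controlling the derivative of a convex function by its values, and Theorem 8 uses a $TT^*$ argument with Schur's test.

## References

[1] Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners. *Quart. J. Econ.* **139** 305–358.

[2] Bakshi, S., Gao, L., Gao, Z. and Panigrahi, S. (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

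[3] Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. Inst. Hautes Études Sci.* **90** 5–43.

[4] Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

[5] Cordero-Erausquin, D. and Ledoux, M. (2012). Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **2050** 169–189. Springer.

[6] Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

[7] Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications. IMS Lecture Notes Monogr. Ser.* **24** 211–220.

[8] Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106** 1602–1614.

[9] Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite dimensional parameters. *Ann. Statist.* **27** 1119–1140.

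[10] Hoff, P. and Tokdar, S. (2025). Selective and marginal selective inference for exceptional groups. arXiv:2509.13538.

[11] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge Univ. Press.

[12] Johnstone, I. M. (2010). High dimensional Bernstein-von Mises: simple examples. *IMS Collections* **6** 87–98.

[13] Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

[14] Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* **15** 1319–1343.

[15] Qiu, J. and Hwang, J. T. G. (2007). Sharp simultaneous confidence intervals for the means of selected populations with application to microarray data analysis. *Biometrics* **63** 767–776.

[16] Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*. Princeton Univ. Press.

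[17] Talagrand, M. (1994). On Russo's approximate zero-one law. *Ann. Probab.* **22** 1576–1587.

[18] Yekutieli, D. (2012). Adjusted Bayesian inference for selected parameters. *J. Roy. Statist. Soc. Ser. B* **74** 515–541.

[19] Zrnic, T. and Fithian, W. (2024). A flexible defense against the winner's curse. arXiv:2411.18569.
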